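# How Many Leader Frequencies Reveal a Robot's Unknown Mass Matrix: Exact Thresholds With and Without Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the torque learned along the orbit of a bounded linear leader identifies the dynamics of an $n$-joint robot. The mass matrix and gravitational potential are arbitrary $C^2$ functions. We show that the least number of leader frequencies that determines the mass matrix on a compact workspace with nonempty interior is $\max\{n,2\}$ without drag, $n+1$ with unknown drag that is odd in velocity, and $\lceil 3n/2\rceil$ with general state-dependent drag. Below each threshold, every leader admits two indistinguishable robots. At each threshold, an explicit quasi-periodic leader, which may sweep beyond the workspace, turns torque accuracy $\varepsilon$ into mass matrix accuracy $O(\varepsilon)$. Without drag and for $n\ge2$, a leader with $n$ frequencies also yields the Coriolis and gravity terms to accuracy $O(\varepsilon\log(1/\varepsilon))$ under a $C^2$ bound. No leader with $n$ frequencies removes the logarithm for the Coriolis term, while one more frequency does.

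## I. INTRODUCTION

Robots in space or under water often work without a reliable model. A natural remedy is to let each robot learn its dynamics while it follows a virtual leader. Jandaghi et al. [1] combine a distributed estimator with a deterministic learning controller for this purpose, removing the known mass matrix required in [2]. Their conclusion is that a stored neural network approximates the total torque along the tracked trajectory. It leaves open whether this torque determines the mass matrix, or predicts any motion that was not performed.

Several lines of work bear on this question. Deterministic learning [3], including its recent extension to finite-time excitation [4], gives accuracy near the states that were visited. Boyd and Sastry [5] relate parameter convergence to the number of spectral lines in the reference, and Swevers et al. [6] design Fourier trajectories for robot identification. Both treat finitely many unknown parameters. Structured learning methods [7], [8] allow unknown functions, but do not determine the simplest reference that identifies them. In geometry, Matveev [9] reconstructs metrics from large families of geodesics. The closest single-trajectory result we know is that of Rudnev and Ten [10]. It recovers a potential or a conformal factor on a surface, and relies on analytic continuation.

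In this study, we treat every number of joints, with no parametrization and no analyticity. The information available is the torque along the leader's orbit, without probing motions. Gravity is conservative, and drag is a time-invariant function of position and velocity. Table I gives the exact thresholds.

**TABLE I.** Least number of leader frequencies for a workspace with nonempty interior. The torque error is $\varepsilon$.

| Unknown drag | Quantity recovered | Error | Frequencies |
|---|---|---|---|
| none | mass matrix | $O(\varepsilon)$ | $\max\{n,2\}$ |
| none | all terms, given a $C^2$ bound | $O(\varepsilon\log(1/\varepsilon))$ | $\max\{n,2\}$ |
| none | all terms | $O(\varepsilon)$ | $n+1$ |
| odd in velocity | mass, Coriolis and gravity terms | $O(\varepsilon)$ | $n+1$ |
| general | mass matrix | $O(\varepsilon)$ | $\lceil 3n/2\rceil$ |
| general | torque for bounded velocities and accelerations | $O(\varepsilon)$ | $2n$ |

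The leader in [1] has order $2n$, and hence at most $n$ frequencies. It therefore sits exactly at the first threshold. For $n\ge2$ and no drag, a suitable leader of that order extends knowledge along one orbit to the complete dynamics on a box of configurations. Once unknown linear drag is allowed, no leader of that order determines even the mass matrix.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation and Linear Leaders

Position, velocity and acceleration are denoted by $q,v,a\in\mathbb R^n$, and $\|f\|_S=\sup_S|f|$. The letter $c$ denotes positive constants that may change between occurrences. A *workspace* is a compact set $Q\subset\mathbb R^n$ with nonempty interior. For $0<\delta<1/2$, let
$$D_\delta=\{q:|q_j|\le1-\delta\ \ \forall j\},\qquad D_\delta^*=\{q:\delta\le|q_j|\le1-\delta\ \ \forall j\}.$$

A bounded position signal from a linear leader with imaginary eigenvalues has the form
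$$q_0(t)=\bar q+\sum_{j=1}^m(\alpha_j\cos\omega_jt+\beta_j\sin\omega_jt),\tag{1}$$
with distinct $\omega_j>0$. We say that the leader has $m$ frequencies. Its *orbit* $\mathcal O$ is the closure of $\{(q_0,\dot q_0,\ddot q_0)(t):t\ge0\}$.

Replacing each $\omega_jt$ by a free angle $\theta_j$ gives a smooth map from the $m$-torus whose image contains $\mathcal O$. If the frequencies are rationally independent, Kronecker's theorem shows that the image equals $\mathcal O$. In that case, each nonempty open subset of the torus is entered by every trajectory within a common finite time.

**Lemma 1.** *If $m\le n$ and $\bar q=0$, one of the following holds.*

*(A) There are vectors $\alpha$ and $\beta\ne0$ with $\alpha^Tq+\beta^Tv=0$ on $\mathcal O$.*

*(B) $m=n$, the state $(q,v)$ is an invertible linear function of $(\cos\theta_j,\sin\theta_j)_{j\le n}$, and $a=Aq+Bv$ with $A$ invertible.*

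**Proof.** The $2n$ components of $(q_0,\dot q_0)$ lie in the span of $2m$ sinusoids. If they are dependent, (A) follows, after differentiating the relation once if necessary. Otherwise they form a basis of that span. The resulting system matrix $\left[\begin{smallmatrix}0&I\\A&B\end{smallmatrix}\right]$ has eigenvalues $\pm i\omega_j\ne0$, so $A$ is invertible. ∎

### B. Robot Models and Learned Torque

Learning is decentralized, so we consider one follower. Its torque is $\tau=H(q,\dot q,\ddot q)$, where
$$H(q,v,a)=M(q)a+C(q,v)v+\nabla U(q)+F(q,v).\tag{2}$$
The mass matrix $M$ is symmetric positive definite, $M$ and the potential $U$ are $C^2$, and the drag $F$ is locally Lipschitz. The Coriolis term is
$$[C(q,v)v]_k=v^T\Gamma_k(q)v,\qquad \Gamma_{k,ij}=\tfrac12(\partial_iM_{jk}+\partial_jM_{ik}-\partial_kM_{ij}).$$
Knowing it is equivalent to knowing $\nabla M$, because
$$\partial_iM_{jk}=\Gamma_{k,ij}+\Gamma_{j,ik}.\tag{3}$$
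When $F=0$, every motion satisfies the energy balance
$$\tfrac{d}{dt}\big(\tfrac12v^TMv+U\big)=v^TH.\tag{4}$$

An *$\varepsilon$-record* is a function $\hat H$ with $\|\hat H-H\|_{\mathcal O}\le\varepsilon$. This is the kind of information stored by the network in [1, Theorem 2(iii)]. The argument there uses periodicity, whereas our leaders are quasi-periodic. The following standard integration argument shows that accurate tracking already supplies a record.

**Proposition 1.** *Suppose a controller achieves $|q-q_0|+|\dot q-\dot q_0|\le\eta$ for $t\ge t_0$, where $0<\eta\le1$. Then a finite segment of the applied torque gives a $c\sqrt\eta$-record, with $c$ depending on the robot and the leader.*

**Proof.** Equation (2) can be written as $\tau=\frac d{dt}(M\dot q)+Y(q,\dot q)$ with $Y$ locally Lipschitz. Over a window of length $h\le1$, the integrals of $\tau$ and $H(q_0,\dot q_0,\ddot q_0)$ therefore differ by at most $c\eta$. The window average of $\tau$ is thus within $c(\eta/h+h)$ of the value of $H(q_0,\dot q_0,\ddot q_0)$ at the start of the window. Take $h=\sqrt\eta$. A finite segment of the leader trajectory is $\sqrt\eta$-dense in $\mathcal O$, so the nearest recorded value has the stated accuracy. ∎

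### C. Problem Statement

We consider three classes of robots: *drag-free* ($F=0$), *odd-drag* ($F(q,-v)=-F(q,v)$), and *general*.

The torque is linear in $(M,U,F)$. In Section III, these symbols and $H$ denote the **difference** of two robots, so $M$ is symmetric but need not be definite. Equations (2)–(4) remain valid. Within a given class:

- A leader *reveals* the mass matrix on $Q$ if $\|M\|_Q\le c\|H\|_{\mathcal O}$ for every difference.
- A leader *hides* it on $Q$ if two smooth robots have equal torques on $\mathcal O$ and different mass matrices somewhere in $Q$.

In the first case, any model in the class that fits an $\varepsilon$-record to accuracy $\varepsilon$ has mass matrix error at most $2c\varepsilon$. In the second, no algorithm can recover the mass matrix even from an exact record. Our aim is to find the least $m$ for which some leader reveals it.

An invertible affine change of joint coordinates preserves the three classes and the number of frequencies. It can place any workspace inside $D^*_\delta$. It therefore suffices to construct leaders for $D^*_\delta$ or $D_\delta$.

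For the lower bounds, we exhibit a difference whose $M$ is constant or compactly supported. A small multiple of it can be added to the robot $(I,0,0)$, or to $(I,0,v)$ when drag is allowed, to give a second robot.

## III. FREQUENCY THRESHOLDS

Constants in this section may depend on the leader and the region, but not on the robots or on $\varepsilon$.

### A. First Setting: No Drag

Let $K=\operatorname{diag}(k_1,\dots,k_n)$, where the positive numbers $\sqrt{k_j}$ are rationally independent. Let $J$ have entries $J_{j,j+1}=1$ and $J_{j+1,j}=-1$, and zeros elsewhere. Consider the chain of gyroscopically coupled oscillators
$$\dot q=v,\qquad \dot v=-Kq+bJv,\qquad q(0)=(1,\dots,1)^T,\quad v(0)=0.\tag{5}$$
It conserves $|v|^2+q^TKq$, so it is a bounded leader of order $2n$ with imaginary eigenvalues, as in [1]. The coupling is essential. For $b=0$, the difference $M=I$, $U=\frac12q^TKq$ has zero torque on the orbit.

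**Theorem 1.** *Let $n\ge2$ and $0<\delta<1/2$. For every sufficiently small $b>0$ outside a countable set, the leader (5) has $n$ frequencies, and every drag-free difference with $\|H\|_{\mathcal O}\le\varepsilon$ satisfies:*

*(i) $\|M\|_{D^*_\delta}\le c\varepsilon$;*

*(ii) $\|\nabla M\|_{D^*_\delta}+\|\nabla U\|_{D^*_\delta}\le c\varepsilon\log(2+L/\varepsilon)$, where $L=\|\nabla^2M\|_{[-1,1]^n}$;*

*(iii) if $H=0$ on $\mathcal O$, then $M=0$ and $\nabla U=0$ throughout $D_\delta$.*

We first describe the velocities that the orbit provides at one configuration. Put
$$u(q)=\operatorname{tr}K-q^TKq,\qquad w(q)=JKq.$$

**Lemma 2.** *For $b$ as above, the states $(q,v)$ in the orbit form an $n$-torus $\mathbb T$ with rationally independent frequencies. There are smooth maps $v_s$ on $D_{\delta/2}$, indexed by $s\in\{\pm1\}^n$, whose graphs over open sets are open in $\mathbb T$.*

*For $p(v)=v^TXv+y^Tv+p_0$ with $X$ symmetric, write $\|p\|_q=\max_s|p(v_s(q))|$. Then, on $D_{\delta/2}$,*
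$$|y^TKq|\le c\|p\|_q.\tag{6}$$
*Moreover, the interior of $D_{\delta/2}$ has an open dense subset of "regular" points, containing $D_\delta^*$, at which $w\ne0$. Uniformly on compact sets of regular points,*
$$|X-\mu I|+|p_0+\mu u(q)|\le c(\|p\|_q+|y|),\qquad\mu=\operatorname{tr}X/n.\tag{7}$$

**Proof.** The eigenvalues of (5) are simple at $b=0$. Hence the frequencies $\omega_j(b)$ and left eigenvectors can be chosen analytic in $b$ near zero. We obtain complex linear coordinates $z_j$ with $\dot z_j=i\omega_j(b)z_j$, equal to $v_j+i\sqrt{k_j}\,q_j$ at $b=0$.

A nontrivial integer combination of the $\omega_j(b)$ is analytic and nonzero at $b=0$. The frequencies are therefore independent outside a countable set of $b$. For such $b$, we have $\mathbb T=\{I_j=\kappa_j\ \forall j\}$, where
$$I_j=|z_j|^2=v^TP_jv+2v^TR_jq+q^TS_jq\tag{8}$$
and $\kappa_j>0$ is the initial value.

At $b=0$, the equations $I_j=\kappa_j$ have the $2^n$ nondegenerate solutions $v_j=s_j\sqrt{k_j(1-q_j^2)}$. The implicit function theorem and compactness give the maps $v_s$ for small $b$.

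Consider the evaluation map $p\mapsto(p(v_s(q)))_s$. At $b=0$, the points $v_s$ are the vertices of a box. The functions $1$, $v_j$ and $v_iv_j$ ($i<j$) are independent on them, so the kernel has dimension $n$. For small $b$, its dimension is at most $n$, and it contains the $n$ independent polynomials $I_j(q,\cdot)-\kappa_j$. It thus equals their span $V_q$. Constant rank and compactness give
$$\operatorname{dist}(p,V_q)\le c\|p\|_q.$$
The identity $\dot I_j=0$ holds on all of $\mathbb R^{2n}$. At $v=0$ it reads $(Kq)^TR_jq=0$. Hence $y^TKq$ vanishes on $V_q$, which proves (6).

Call an interior point $q$ regular if $w(q)\ne0$ and $[R_1q,\dots,R_nq]$ has rank at least $n-1$. At such a point, the members of $V_q$ without a linear term form a space of dimension at most one. It contains $|v|^2-u(q)$. Apply the same constant-rank argument to polynomials without a linear term, and use it on $p-y^Tv$. This gives (7).

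It remains to locate the regular points. For $\lambda\in\mathbb R^n$, write
$$P=\sum_j\lambda_jP_j=\operatorname{diag}(\lambda)+O(b),\qquad R=\sum_j\lambda_jR_j=bR'+O(b^2).$$
The terms quadratic in $v$ and in $q$ in $\sum_j\lambda_j\dot I_j=0$ show that $bPJ+R$ and $KR$ are skew-symmetric. At first order in $b$, these conditions give
$$R'_{ii}=0,\qquad R'_{ij}=\frac{k_j(\lambda_i-\lambda_j)}{k_i-k_j}J_{ij}\quad(i\ne j).$$
If all $q_j\ne0$, the successive rows of $R'q=0$ force $\lambda_1=\lambda_2$, then $\lambda_2=\lambda_3$, and so on. Thus $b^{-1}[R_1q,\dots,R_nq]$ converges uniformly on $D^*_\delta$ to a matrix of rank $n-1$. Also $w_1=k_2q_2\ne0$ there.

All points of $D^*_\delta$ are therefore regular for small $b>0$. For such a fixed $b$, the nonregular points lie in the zero set of a nonzero polynomial, so the regular points are dense. ∎

**Proof of Theorem 1.** Fix a regular point. Rotate the coordinates so that every component of $w$ is nonzero there; (6) and (7) keep their form. Choose a closed cube $N$ centered at this point, consisting of regular points, on which all $w_i\ne0$. Let
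$$M_*=\|M\|_N,\qquad E=\varepsilon+M_*.$$

(i) *Information at one configuration.* For $q\in N$, the polynomial
$$p_k(v)=v^T\Gamma_kv+b(MJv)_k+(\nabla U-MKq)_k$$
is the $k$th torque component along (5). Hence $\|p_k\|_q\le\varepsilon$, and (6) gives
$$|M(q)w(q)|\le c\varepsilon.\tag{9}$$
Set $\mu_k=\operatorname{tr}\Gamma_k/n$. By (7) and (3),
$$\partial_iM_{jk}=\mu_k\delta_{ij}+\mu_j\delta_{ik}+f_{ijk},\qquad |f|+|\nabla U+u\mu|\le cE.\tag{10}$$
With $f=0$, the first equation is the flat form of Sinjukov's equation for geodesically equivalent metrics; see [9]. The difficulty is that $\mu$ is not yet controlled.

*Comparison of nearby configurations.* Suppose $q,q'\in N$ differ only in coordinate $i$. For $j,k\ne i$, the terms containing $\mu$ in (10) vanish, so $M_{jk}$ changes by at most $cE|q-q'|$. The other entries satisfy
$$M_{ji}=\frac{(Mw)_j}{w_i}-\sum_{k\ne i}M_{jk}\frac{w_k}{w_i}.$$
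Use this with (9), first for $j\ne i$ and then for $j=i$. Changing one coordinate at a time, we obtain
$$|M(q)-M(q')|\le c(\varepsilon+M_*|q-q'|),\qquad q,q'\in N.\tag{11}$$
Taking the trace in (10) gives $\nabla\operatorname{tr}M=2\mu+O(E)$. Consequently $\nabla(U+\frac12u\operatorname{tr}M)=O(E)$, and $U$ also satisfies a bound of the form (11). So does each energy
$$\mathcal E_s(q)=\tfrac12v_s(q)^TM(q)v_s(q)+U(q).$$

*Comparison of different velocities.* Divide $N$ into finitely many cubes of diameter at most $\eta$. The graphs of the $v_s$ over their interiors are finitely many nonempty open subsets of $\mathbb T$. Every trajectory enters each of them within a time $T_\eta$.

Thus, for any $q\in N$ and any $s,s'$, the trajectory from $(q,v_s(q))$ reaches a point $(q',v_{s'}(q'))$ with $q'\in N$ and $|q-q'|\le\eta$ within time $T_\eta$. By (4), the energy changes by at most $cT_\eta\varepsilon$ along the way. The bound (11) for $\mathcal E_{s'}$ now gives
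$$|\mathcal E_s(q)-\mathcal E_{s'}(q)|\le c\big((1+T_\eta)\varepsilon+\eta M_*\big).$$
Apply (7) to $p(v)=\frac12v^TM(q)v+U(q)-\mathcal E_s(q)$, which has no linear term. It shows that $M(q)$ differs from a multiple of $I$ by at most a constant times this bound. Since $|w|$ is bounded below, (9) controls that multiple. Therefore
$$M_*\le c_1\big((1+T_\eta)\varepsilon+\eta M_*\big),$$
with $c_1$ independent of $\eta$. Choosing $\eta=1/(2c_1)$ gives $M_*\le c\varepsilon$. A finite cover of $D_\delta^*$ proves (i).

(ii) We now have $|f|\le c\varepsilon$ in (10). Equating the mixed derivatives of $M_{ii}$ and of $M_{il}$ gives, for $l\ne i$,
$$2\partial_l\mu_i=\partial_if_{lii}-\partial_lf_{iii},\qquad \partial_l\mu_l-\partial_i\mu_i=\partial_if_{lil}-\partial_lf_{iil}.$$
For any fixed $j\ne i$,
$$\Delta\mu_i=\sum_{l\ne i}\partial_l(\partial_l\mu_i)+\partial_i(\partial_i\mu_i-\partial_j\mu_j)+\partial_j(\partial_i\mu_j).$$
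Hence $\Delta\mu$ is, as a distribution, a constant-coefficient combination of second derivatives of $f$.

Let $\varphi_\rho$ be a smooth radial mollifier supported in the ball of radius $\rho$. The function $\varphi_{1/2}-\varphi_1$ is radial with integral zero. Its Newton potential $\psi$ is therefore smooth and supported in the unit ball, and
$$\varphi_{\rho/2}-\varphi_\rho=\Delta\big[\rho^{2-n}\psi(\cdot/\rho)\big].$$
The second derivatives of the bracket have $L^1$ norms independent of $\rho$. Let $\rho_0$ be one eighth of the side of $N$. On the concentric cube of half the size, integration by parts gives
$$|\mu*\varphi_{\rho/2}-\mu*\varphi_\rho|\le c\varepsilon,\qquad\rho\le\rho_0.$$
We also have $|\mu*\varphi_{\rho_0}|\le c\varepsilon$, because $2\mu=\nabla\operatorname{tr}M+O(\varepsilon)$ and $M_*\le c\varepsilon$. Finally, $|\mu-\mu*\varphi_\rho|\le cL\rho$.

Summing over $\lceil\log_2(2+L/\varepsilon)\rceil$ dyadic scales yields $|\mu|\le c\varepsilon\log(2+L/\varepsilon)$. Equation (10) and a finite cover prove (ii).

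(iii) With $\varepsilon=0$, the proof of (i) gives $M=0$ near every regular point. Then (10) gives $\nabla U=0$ there. Density and continuity extend both identities to $D_\delta$. ∎

The next theorem shows that neither the number of frequencies nor the logarithm can be improved.

**Theorem 2.** *Let $Q$ be a workspace, and consider drag-free robots.*

*(i) Every leader with $m<\max\{n,2\}$ hides the mass matrix on $Q$.*

*(ii) Fix any leader with $m\le n$ and any integer $\ell\ge2$. For all small $\varepsilon$, there are smooth compactly supported differences, tending to zero in $C^\ell$, with*
$$\|H\|_{\mathcal O}\le\varepsilon,\qquad\|\nabla M\|_Q\ge c_\ell\,\varepsilon\log(1/\varepsilon),\qquad c_\ell>0.$$

**Proof.** Translate the coordinates so that $\bar q=0$.

(i) If $m<n$, the configurations in the orbit form a compact null set. Take $M$ to be a bump supported in a ball of $Q$ that misses this set, and take $U=0$. If $m=n=1$, take $M=1$ and $U=\omega_1^2q^2/2$.

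(ii) We first find $q_*\in Q$, a symmetric matrix $G\ne0$ and a number $u_*$ such that
$$|v^TGv-u_*|\le c|q-q_*|\quad\text{on }\mathcal O.\tag{12}$$
In case (A) of Lemma 1, take any $q_*\in Q$, with $G=\beta\beta^T$ and $u_*=(\alpha^Tq_*)^2$.

In case (B), the squared radii of the $n$ rotating planes are conserved quadratic forms $I_j$, which we write as in (8). The leader's states lie on the torus $\{I_j=1\ \forall j\}$. By Sard's theorem, choose a nonzero $q_*\in Q$ that is a regular value of the projection of this torus onto $q$. If $q_*$ has no preimage, (12) holds for any $G$ and $u_*$ by compactness.

Otherwise, the gradients $\nabla_vI_j$ are independent at a preimage $(q_*,v_*)$. Conservation at the state $(q_*,0)$ gives $(Aq_*)^TR_jq_*=0$ for every $j$. Since $Aq_*\ne0$, there is $\lambda\ne0$ with $\sum_j\lambda_jR_jq_*=0$. Put $G=\sum_j\lambda_jP_j$. Then
$$2Gv_*=\sum_j\lambda_j\nabla_vI_j(q_*,v_*)\ne0,$$
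so $G\ne0$. The function $\sum_j\lambda_jI_j$ is constant on the orbit. At $q=q_*$, it equals $v^TGv$ plus a constant. Its Lipschitz continuity in $q$ on bounded sets gives (12).

Let $x=q-q_*$, fix a unit vector $e$, and set
$$M_1=e(Gx)^T+(Gx)e^T,\qquad U_1=-u_*e^Tx.$$
The Christoffel matrices of $M_1$ are $\Gamma_k=e_kG$. We use a logarithmic multiplier, a classical device for disproving uniform estimates on derivatives; compare [11]. With a smooth cutoff $\zeta$ equal to one near zero, put
$$\phi=-\varepsilon\,\zeta(x)\log(|x|^2+\varepsilon^{2/\ell}),\qquad (M,U)=\phi\,(M_1,U_1).$$
We have $|x||\phi|\le c\varepsilon$ and $|\nabla^k\phi|\le c\varepsilon(|x|+\varepsilon^{1/\ell})^{-k}$ for $1\le k\le\ell$. Hence $(M,U)\to0$ in $C^\ell$. On $\mathcal O$, (12) gives
$$H=\phi\,e\,(v^TGv-u_*)+O(|x||\phi|+|x||\nabla\phi|)=O(\varepsilon).$$
At the same time, $\Gamma_k(q_*)=(2/\ell)\,\varepsilon\log(1/\varepsilon)\,e_kG$. Multiplying by a fixed small constant completes the proof. ∎

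### B. Second Setting: Odd Drag

This class includes linear drag and the quadratic law $|v|v$. We use independent oscillators with one common mode:
$$q_j(t)=\cos\omega_jt+d\cos\omega_0t,\qquad d=\delta/2,\tag{13}$$
where $\omega_0,\dots,\omega_n$ are positive and rationally independent.

**Theorem 3.** *(i) For the leader (13), every odd-drag difference satisfies*
$$\|M\|_{D_\delta}+\|\nabla M\|_{D_\delta}+\|\nabla U\|_{D_\delta}\le c\|H\|_{\mathcal O}.$$
*(ii) Every leader with $m\le n$ hides the mass matrix on every workspace. This holds even for robots with constant mass matrix, quadratic potential and strictly dissipative linear drag.*

**Proof.** (i) Put $\varepsilon=\|H\|_{\mathcal O}$. Reversing all angles maps $(q,v,a)$ to $(q,-v,a)$ and preserves $\mathcal O$. Averaging these two torques cancels the drag, so we may assume $F=0$.

Let $K=\operatorname{diag}(\omega_1^2,\dots,\omega_n^2)$ and $\xi_j=\omega_j^2-\omega_0^2\ne0$. For every $q\in D_\delta$, angle $\theta$ and sign vector $s$, the orbit contains
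$$v_j=s_jr_j-d\omega_0\sin\theta,\qquad a=-Kq+d\xi\cos\theta,$$
where $r_j=\omega_j\sqrt{1-(q_j-d\cos\theta)^2}$ is bounded away from zero.

Take $\theta=\pi/2$. Averaging $s_is_jH_k$ ($i\ne j$) and $s_iH_k$ over all $s$ gives, respectively,
$$2r_ir_j\Gamma_{k,ij}=O(\varepsilon),\qquad 2d\omega_0r_i\sum_j\Gamma_{k,ij}=O(\varepsilon).$$
Thus $\Gamma_k=O(\varepsilon)$, and (3) gives $\nabla M=O(\varepsilon)$. The torques at $\theta=\pi/2$ and $\theta=0$ now yield
$$\nabla U=M(0)Kq+O(\varepsilon),\qquad M(0)\xi=O(\varepsilon).$$
Integrating the first relation around a fixed square in the $(i,j)$ plane gives $(\omega_i^2-\omega_j^2)M_{ij}(0)=O(\varepsilon)$. This bounds the off-diagonal entries of $M(0)$, and the second relation then bounds the diagonal entries. The bounds on $M$ and $\nabla U$ follow.

(ii) Assume $\bar q=0$. In case (A) of Lemma 1, differentiation gives $\beta^Ta+\alpha^Tv=0$. Take $M=\beta\beta^T$, $U=0$ and $F=\beta\alpha^Tv$.

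In case (B), choose a symmetric $X\ne0$ with $XA$ symmetric. Such an $X$ exists because this imposes $n(n-1)/2$ linear conditions on $n(n+1)/2$ unknowns. Take
$$M=X,\qquad U=-\tfrac12q^TXAq,\qquad F=-XBv.$$
In both cases $H=0$ on $\mathcal O$. Adding a small multiple to $(I,0,v)$ preserves positive definiteness and strict dissipation. ∎

Part (i) includes drag-free robots, so one additional frequency removes the logarithm of Theorem 2.

### C. Third Setting: General Drag

With general drag, we compare torques at the same position and velocity but at different accelerations. One fast circular mode, shared by two joints, supplies enough such comparisons for both.

**Theorem 4.** *Consider general robots and a workspace $Q$.*

*(i) A leader with $\lceil3n/2\rceil$ frequencies reveals the mass matrix on $Q$.*

*(ii) Every leader with $m<3n/2$ hides it on $Q$. The two robots can be chosen with the same potential and with smooth drags satisfying $F(q,0)=0$ and $v^TF\ge|v|^2/2$.*

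*(iii) For each $\bar v>0$, a leader with $2n$ frequencies gives*
$$|H(q,v,a)|\le c(1+|a|)\|H\|_{\mathcal O}\qquad(q\in Q,\ |v|\le\bar v,\ a\in\mathbb R^n).$$
*With fewer frequencies, the torque on this set is not uniquely determined.*

**Proof.** For the constructions we may assume $Q\subset D_\delta$.

(i) First let $n=2$. Fix $V>\max\{\omega_1,\omega_2\}$ and set
$$q_1=\cos\omega_1t+d\cos\nu t,\qquad q_2=\cos\omega_2t+d\sin\nu t,\qquad\nu=V/d.\tag{14}$$
Write $e(\theta)=(\cos\theta,\sin\theta)^T$ and $K=\operatorname{diag}(\omega_1^2,\omega_2^2)$. If the frequencies are independent and $d<\delta/2$, the orbit contains, over each $q\in D_\delta$,
$$v_s(\theta)=Ve'(\theta)+\Big(s_j\omega_j\sqrt{1-(q_j-d\,e_j(\theta))^2}\Big)_{j=1,2},$$
$$a(\theta)=-Kq+d(K-\nu^2I)e(\theta).$$
At $d=0$, the velocity curves are circles of radius $V$ centered at $(\pm r_1,\pm r_2)$, where $r_j=\omega_j\sqrt{1-q_j^2}\in(0,V)$. They have the crossings
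$$v_{++}(\theta)=v_{-+}(\theta'),\qquad\theta=\arcsin(r_1/V),\quad\theta'=-\theta,$$
$$v_{++}(\theta)=v_{+-}(\theta'),\qquad\theta=\arccos(-r_2/V),\quad\theta'=\pi-\theta.$$
Both are transversal, since $\sin2\theta\ne0$. The corresponding vectors $e(\theta)-e(\theta')$ are $(0,2r_1/V)^T$ and $(-2r_2/V,0)^T$.

By the implicit function theorem and compactness, both crossings persist for small $d$ and all $q\in D_\delta$, and the two vectors remain uniformly independent. Since $K-\nu^2I$ is invertible, so do the two acceleration differences, for fixed $d>0$. At each crossing,
$$H(q,v,a)-H(q,v,a')=M(q)(a-a').$$
This gives $|M(q)|\le c\|H\|_{\mathcal O}$.

For even $n$, use $n/2$ blocks of the form (14). Choose the $\omega_j$ rationally independent, and likewise the speeds $V$ of the blocks. All $3n/2$ frequencies are then independent for $d$ outside a countable set. Using the crossings in one block at a time gives $n$ uniformly independent acceleration differences.

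For odd $n$, make the construction with $n+1$ joints and delete the last coordinate. The projected acceleration differences still span uniformly. The frequency $\omega_{n+1}$ disappears, leaving $\lceil3n/2\rceil$ frequencies.

(ii) Assume $\bar q=0$, and regard $q,v,a$ as linear functions of $(\cos\theta_j,\sin\theta_j)_j\in\mathbb R^{2m}$. If the components of $v$ are dependent, then so are those of $q$. The leader then stays in a hyperplane, and the bump in Theorem 2(i) applies.

Otherwise, let $Z$ be the subset of the $m$-torus where $v=0$. It lies in a linear subspace of dimension $2m-n<2n$. As a real algebraic set, it is a finite union of smooth manifolds [12].

Each of these manifolds has dimension less than $n$. If one did not, some $n$ of the angles would range over an open set on it. Their $2n$ sines and cosines would then be linearly independent on $Z$, which is impossible in a subspace of dimension less than $2n$.

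The configurations coming from $Z$ therefore form a compact null set. Choose a closed ball $N\subset Q$ that misses it. Over $N$, the velocities in $\mathcal O$ are bounded away from zero.

Since $3n>2m$, the components of $(q,v,a)$ satisfy a nontrivial linear relation. Differentiating it at most twice gives
$$\xi^Ta=\alpha^Tq+\beta^Tv\quad\text{on }\mathcal O,\qquad\xi\ne0.$$
Let $\zeta(q)$ be a nonzero bump supported in $N$. Let $\vartheta(v)$ be smooth and compactly supported away from zero, with $\vartheta=1$ at all orbit velocities over $N$. Define
$$M=\zeta\,\xi\xi^T,\qquad U=0,\qquad F=-\vartheta(v)\big[\zeta\,\xi(\alpha^Tq+\beta^Tv)+C(q,v)v\big],$$
where $C$ is the Coriolis matrix of this $M$. Then $H=0$ on $\mathcal O$ and $|F|\le c|v|$. Adding a small multiple to $(I,0,v)$ proves (ii).

(iii) Take $q_j=\cos\omega_jt+d\cos\nu_jt$, with $d=\delta/2$, independent frequencies, and $d\nu_j\ge2(\bar v+\omega_j)$. Given $q\in D_\delta$ and $|v|\le\bar v$, consider
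$$v_j=-d\nu_j\sin\theta+\omega_j\sqrt{1-(q_j-d\cos\theta)^2}.$$
By the intermediate value theorem, this has a solution with $|\theta|\le\pi/6$ and another with $|\theta-\pi|\le\pi/6$. The corresponding values of $a_j$ differ by at least $\sqrt3\,d(\nu_j^2-\omega_j^2)$.

The accelerations over $(q,v)$ therefore include the vertices of a bounded box with sides bounded below. Since $H$ is affine in $a$, the estimate follows.

If $m<2n$, the states $(q,v)$ in the orbit form a compact null set. A bump in $F$ supported outside this set is invisible. ∎

## IV. ILLUSTRATIVE EXAMPLE

The two-joint simulation in [1] uses $q_0=0.8(\sin t,\cos t)^T$, which has one frequency. Since $\ddot q_0=-q_0$, adding any constant positive semidefinite $X$ to the mass matrix and $\frac12q^TXq$ to the potential leaves the torque on the orbit unchanged.

Changing three entries of that leader's matrix, and its initial state, gives
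$$A_0=\begin{bmatrix}0&0&1&0\\0&0&0&1\\-1&0&0&1\\0&-2&-1&0\end{bmatrix},\qquad(q,v)(0)=(1,0,6,8).$$
The frequencies are $\sqrt{2\pm\sqrt2}$, with irrational ratio $1+\sqrt2$. The states in the orbit are given by two conserved quantities:
$$|v|^2+q_1^2+2q_2^2=101,\qquad v_2^2-2q_1v_2+4q_2v_1-q_1^2=47.$$

For $q\in[-1,1]^2$, the first equation describes a circle of velocities. On it, the second expression is at most $4\sqrt{101}<47$ where $v_2=0$, and at least $97-2\sqrt{101}>47$ where $v_1=0$. The curves therefore meet at four points. These intersections are transversal, since a trigonometric polynomial of degree two has at most four zeros counted with multiplicity.

Four points on a circle impose independent conditions on quadratic polynomials. Also, the linear coefficient $(4q_2,-2q_1)^T=2w(q)$ vanishes only at $q=0$. The arguments of Lemma 2 and Theorem 1 thus apply on a slightly larger square, with every $q\ne0$ regular. This one orbit determines the complete dynamics of every drag-free two-joint robot on $[-1,1]^2$.

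At $q=(1,0)$, for instance, the four velocities are $(\pm6,8)$ and $(\pm8,-6)$, and $a=(v_2-1,-v_1)$. Write $h(v)$ for the robot's torque at these points. Substitution in (2) gives
$$M(1,0)\begin{bmatrix}0\\1\end{bmatrix}=\frac{h(-6,8)-h(6,8)+h(-8,-6)-h(8,-6)}{28}.$$
The Coriolis and gravity terms cancel, and an $\varepsilon$-record gives this column of the mass matrix with error at most $\varepsilon/7$.

## V. CONCLUSION

For $C^2$ robot models with conservative gravity, determining the mass matrix on a workspace from the torque along a linear leader's orbit takes exactly $\max\{n,2\}$ frequencies without drag, $n+1$ with odd drag, and $\lceil3n/2\rceil$ with general drag. For $n\ge2$, a suitable leader of the order used in [1] identifies a drag-free robot on a box of configurations, with a logarithmic loss for the Coriolis term that is unavoidable at that order. Unknown linear drag already requires a larger leader. The constants in our estimates depend on the leader, and we have not optimized them under joint or actuator limits.

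## REFERENCES

[1] E. Jandaghi, D. L. Stein, A. Hoburg, P. Stegagno, M. Zhou, and C. Yuan, "Composite distributed learning and synchronization of nonlinear multi-agent systems with complete uncertain dynamics," arXiv:2403.00987, 2024.

[2] X. Dong, C. Yuan, P. Stegagno, W. Zeng, and C. Wang, "Composite cooperative synchronization and decentralized learning of multi-robot manipulators with heterogeneous nonlinear uncertain dynamics," *J. Franklin Inst.*, vol. 356, no. 10, pp. 5049–5072, 2019.

[3] C. Wang and D. J. Hill, *Deterministic Learning Theory for Identification, Recognition, and Control*. CRC Press, 2009.

[4] C. Yuan, M. Zhou, and Y. Fu, "Extended deterministic learning under local finite-time excitation," arXiv:2611.28540, 2026.

[5] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, no. 6, pp. 629–639, 1986.

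[6] J. Swevers, C. Ganseman, D. B. Tükel, J. De Schutter, and H. Van Brussel, "Optimal robot excitation and identification," *IEEE Trans. Robot. Autom.*, vol. 13, no. 5, pp. 730–740, 1997.

[7] M. Lutter, C. Ritter, and J. Peters, "Deep Lagrangian networks: Using physics as model prior for deep learning," in *Proc. ICLR*, 2019.

[8] J. Hu, D. Martín de Diego, J.-P. Ortega, and M. Vaquero, "Learning Hamiltonians from trajectory data with kernel methods," arXiv:2610.17835, 2026.

[9] V. S. Matveev, "Geodesically equivalent metrics in general relativity," arXiv:1101.2069, 2011.

[10] M. Rudnev and V. Ten, "On inverse problem of dynamics," arXiv:math/0502262, 2005.

[11] K. de Leeuw and H. Mirkil, "A priori estimates for differential operators in $L_\infty$ norm," *Illinois J. Math.*, vol. 8, pp. 112–124, 1964.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, Ch. 2.
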